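# PARALLEL SPLITTING OF MONOTONE OPERATORS NEEDS LOGARITHMIC DEPTH TO BEAT THE EXPONENT OF PARTIAL REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *We study the inclusion $0\in\alpha x+\frac1p\sum A_ix$ in Hilbert space, where $\alpha>0$, the $A_i$ are maximal monotone and the multipliers are bounded. We consider the schemes made of parallel resolvent steps, averages and linear combinations, with the same coefficients in all blocks. The depth of a scheme is the length of the longest chain of steps along which a block reuses its own unaveraged answers. After $N$ steps, partial regularization has depth one and error $O(N^{-1/2})$, while multiplier methods have depth $N$ and reach $O(N^{-1})$. We prove that every scheme of depth $K$, whatever its parameters and its memory, has a worst-case error of order at least $N^{-1/2}(14+17\lceil\log_2N\rceil/K)^{1-K}$. Hence the exponent $1/2$ cannot be improved in depth $o(\log N)$, and this order of depth is sharp. For convex programs, in contrast, depth one is known to give $O(N^{-1})$.*

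**Résumé.** — *On considère, dans un espace de Hilbert, les schémas de décomposition linéaires qui traitent de la même façon tous les termes d'une somme fortement monotone, à multiplicateurs bornés. On montre que l'exposant $1/2$ de la régularisation partielle ne peut être amélioré, dans le pire des cas, que si chaque bloc réutilise ses propres réponses le long de chaînes de longueur logarithmique. Cet ordre de grandeur est optimal.*

## 1. INTRODUCTION

Let $A_1,\dots,A_p$, $p\ge2$, be maximal monotone operators on a real Hilbert space $X$, and let $\alpha>0$. Our problem is:

$$\text{Find } x\in X \text{ such that } 0\in\alpha x+\frac1p\sum_{i=1}^pA_ix. \tag{P}$$

In the product space $X^p$ it reads $0\in(A+B)x$. Here $A=A_1\times\dots\times A_p$ and $B=\alpha I+N_L$, where $N_L$ is the normal cone to the diagonal subspace $L$.

Mahey and Pham Dinh Tao [10] replace $A$ by its Moreau-Yosida approximation $A_\lambda$, which gives the problem:

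$$\text{Find } x \text{ such that } 0\in(A_\lambda+B)x. \tag{$P_\lambda$}$$

They solve it by iterating $(I+\lambda B)^{-1}(I+\lambda A)^{-1}$, as in Passty [15] and Pierra [16], and they show that its solution is within $O(\sqrt\lambda)$ of that of (P). In this decomposition all blocks receive the same point, and only the mean of their answers is kept. The paper ends by weighing the simplicity of the method against its slowness, the competitor being Spingarn's partial inverse [20], in which each block carries a multiplier from step to step.

We ask whether the slowness is forced by the simplicity. After $N$ steps the error of the regularized iteration is $O(N^{-1/2})$, whereas methods with multipliers reach $O(N^{-1})$ (see [2], [3]). Many remedies come to mind: inertia, extrapolation in $\lambda$, the combination of several values of $\lambda$, or a few corrective steps inside each block.

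For convex programs the first remedy works. By Nesterov's smoothing technique [13], an accelerated gradient method on $(P_\lambda)$ gives $O(N^{-1})$ with no multipliers. Woodworth and Srebro [22] have shown that this approach is optimal for the deterministic minimization of Lipschitz sums.

We prove that, for monotone operators, none of these remedies changes the exponent. The relevant quantity is the *depth* $K$ of a scheme, defined in section 3. It counts the successive resolvent steps through which a block may pass its own information without averaging. Let $G$ bound the norm of the multiplier. Theorem 1 gives a problem on which every linear scheme that treats the blocks alike, with $N\geq 2$ rounds and depth at most $K$, has an error at least

$$\frac{G}{70\,\alpha\sqrt N}\Big(14+\frac{17\lceil\log_2N\rceil}{K}\Big)^{1-K}. \tag{1}$$

The parameters and coefficients may be chosen in any way, the memory is unlimited, and a round may contain any finite number of simultaneous steps. It follows that:

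- in depth one, partial regularization is optimal up to a constant;
- in any fixed depth, at most a power of $\log N$ can be gained;
- a better exponent requires a depth of order $\log N$, and section 5 shows that this order is the right one.

The earlier negative results known to us are of three kinds.

Ryu [17] and Malitsky and Tam [11] show that a stationary splitting which uses each of $n$ resolvents once per iteration must store $n-1$ vectors. They give no rate, and their result does not apply to variable parameters.

The oracle bounds of [22] hold for all methods, so they cannot tell regularization from multiplier methods. The same is true of the recent bound of Zhou [23], which concerns forward evaluations.

Finally, Park and Ryu [14] determine the complexity of finding a fixed point of a single contraction. This limits what can be done with one value of $\lambda$, but says nothing when $\lambda$ varies. Indeed, if all the $A_i$ are equal, one step with $\lambda=1/\alpha$ solves (P).

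Our hard problem is obtained by duality. As in performance estimation [4], [18], a proof of fast convergence is a system of nonnegative weights on the monotonicity inequalities. We read these weights as the conductances of a network. We then show that the random walk on this network cannot behave as a fast scheme of small depth would require. The facts used about networks are classical (see [9]), and the dyadic splitting of time is the one used for the triangular projection [6].

## 2. PRELIMINARY RESULTS

We give $X^p$ the inner product $\frac1p\sum\langle u_i,v_i\rangle$ and identify $L$ with $X$. The mean of $u\in X^p$ is $\bar u$, and $u^\perp=u-\bar u$. We write $J_{\lambda A}=(I+\lambda A)^{-1}$ and $A_\lambda=(I-J_{\lambda A})/\lambda$. Thus $a=A_\lambda u$ and $z=J_{\lambda A}u$ form the unique pair with $a\in Az$ and $z+\lambda a=u$. Every monotone set extends to a maximal monotone operator (see Brezis [1]). Note also that $J_{\lambda B}u=\bar u/(1+\alpha\lambda)$.

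We say that (P) belongs to the class $\mathcal C(\alpha,G)$ if it has a solution $x^*$ and a multiplier $y$ such that

$$y\in Ax^*,\qquad \bar y=-\alpha x^*,\qquad \|y\|\le G .$$

The solution is then unique, and $\|x^*\|\le G/\alpha$. The following estimates are variants of known ones ([10], [3], [13]). They provide the points of comparison for (1).

PROPOSITION 1 : *Let (P) belong to $\mathcal C(\alpha,G)$.*

1. *The solution $x_\lambda$ of $(P_\lambda)$ satisfies $\|x_\lambda-x^*\|\le\frac G2\sqrt{\lambda/\alpha}$.*
2. *Let $x_0=0$, $\lambda_k=1/(\alpha k)$ and $x_k=J_{\lambda_kB}J_{\lambda_kA}x_{k-1}$. Then $\|x_N-x^*\|\le G/(\alpha\sqrt{N+1})$.*
3. *Let $x_0=u_0=0$, $\lambda_k=1/(2\alpha k)$ and*
$$a_k\in Az_k,\qquad z_k+\lambda_ka_k=(1-\alpha\lambda_k)x_{k-1}+\lambda_ku_{k-1},$$
$$x_k=\frac{\bar z_k-\lambda_k\bar a_k}{1+\alpha\lambda_k},\qquad u_k=(a_k-z_k/\lambda_k)^\perp .$$
*Then $\|x_N-x^*\|\le G/(\alpha(2N+1))$.*
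4. *If the $A_i$ are subdifferentials, an error $O(G/(\alpha N))$ is reached with $N$ evaluations of the maps $x\mapsto\overline{A_\lambda x}$, $x\in X$.*

*Proof :*

1. With $a=A_\lambda x_\lambda$ we have $\bar a=-\alpha x_\lambda$. Hence
$$0\le\langle a-y,x_\lambda-\lambda a-x^*\rangle\le-\alpha\|x_\lambda-x^*\|^2+\lambda G^2/4 .$$

2. Put $\lambda=\lambda_k$, $e=x_{k-1}-x^*$ and $a=A_\lambda x_{k-1}$. Monotonicity gives $\langle a-y,e\rangle\ge\lambda\langle a-y,a\rangle$, so that $\|e-\lambda(a-y)\|^2\le\|e\|^2+\lambda^2G^2$. The mean of $e-\lambda(a-y)$ is $(1+\alpha\lambda)(x_k-x^*)$. Thus $(k+1)^2\|x_k-x^*\|^2$ increases by at most $G^2/\alpha^2$ at each step.

3. Monotonicity gives $\|(z_k-x^*)/\lambda_k-(a_k-y)\|\le\|(z_k-x^*)/\lambda_k+(a_k-y)\|$. Splitting both sides along $L$ and $L^\perp$, we find that $(2k+1)^2\alpha^2\|x_k-x^*\|^2+\|u_k-y^\perp\|^2$ is nonincreasing. Its initial value is $\|y\|^2$.

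4. In this case $(P_\lambda)$ is a smooth convex program with condition number $1+1/(\alpha\lambda)$. For $\lambda\le1/\alpha$, Nesterov's method divides the distance to $x_\lambda$ by any fixed factor in $O((\alpha\lambda)^{-1/2})$ steps. Apply it successively with $\lambda=4^{-n}/\alpha$, $n=0,1,\dots$, and use part 1. ■

## 3. SCHEMES OF BOUNDED DEPTH

### 3.1. Definition and examples

A *scheme* is a finite family of *calls* $j$, each made in a round $k_j\in\{1,\dots,N\}$. The call $j$ computes

$$a_j=A_{\lambda_j}\Big(x_j+\sum_l h_{jl}\,a_l\Big)\in X^p, \tag{2}$$

where $\lambda_j>0$, $x_j\in X$, the $h_{jl}$ are real, and $l$ runs over the calls of earlier rounds. In other words, the coordinator sends a common point $x_j$, and each block corrects it by a combination of its own previous answers.

The *depth* of the call is
$$d_j=1+\max\{d_l\mid h_{jl}\ne0\},$$
with $d_j=1$ if all the $h_{jl}$ vanish. The depth of the scheme is the largest $d_j$.

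The scheme is *linear* if each $x_j$ lies in the span of the means $\bar a_l$ of earlier rounds, and the output $\hat x$ lies in the span of all the means. Nothing is assumed about the way the coefficients are chosen. They may be random, and they may depend on complete knowledge of the problem.

Every method which starts from $0$ and uses only $J_{\lambda A}$, $J_{\lambda B}$, the projection on $L$ and linear combinations is a linear scheme. Here are some examples.

a) The methods of [10] and [16], FedProx [7], and parts 2 and 4 of Proposition 1 have depth one. So does every inertial, anchored or extrapolated version of them, with any sequence of parameters.

b) Corrected steps $J_{\lambda A}(x+\lambda(A_\mu x)^\perp)$, in the manner of DANE [19], give depth two.

c) If the blocks make at most $K$ local steps between two exchanges, and remember nothing from one exchange to the next, the depth is at most $K$.

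d) The partial inverse method [20], the Douglas-Rachford method [8] and part 3 of Proposition 1 have depth $N$.

### 3.2. Existence of a hard problem

Fix $N$ and $K$. Let $U=\mathbb R^{N+1}$ with basis $(e_k)$, let $U_k=\operatorname{span}(e_1,\dots,e_k)$ and $U_0=\{0\}$, and fix $x^*\in U$. We look for a problem which reveals only one coordinate per round.

We first list all conceivable calls, by recursion on the round. A *node* is a tuple $j=(k_j,d_j,x_j,\lambda_j,(h_{jl})_l)$ with
$$1\le k_j\le N,\qquad 1\le d_j\le K,\qquad x_j\in U_{k_j-1},\qquad\lambda_j>0,$$
where $(h_{jl})_l$ is a finitely supported real family indexed by the nodes $l$ with $k_l<k_j$ and $d_l<d_j$. The nodes $l$ with $h_{jl}\neq0$ are the *parents* of $j$. A set $J$ of nodes is *closed* if it contains the parents of its members. Every finite set of nodes lies in a finite closed set. We add a symbol $*$ for the solution and put $J^*=J\cup\{*\}$.

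A *configuration* on a closed set $J$ is a family $(z_j,a_j)_{j\in J^*}$ of pairs of vectors, in some Hilbert space $H\supset U$, such that

$$z_j+\lambda_ja_j=x_j+\sum_lh_{jl}a_l,\qquad \operatorname{Proj}_Ua_j\in U_{k_j}\qquad(j\in J), \tag{3}$$

$$z_*=x^*,\qquad\operatorname{Proj}_Ua_*=-\alpha x^*,\qquad\|a_*\|\le G. \tag{4}$$

When $J$ is finite, *weights* are numbers $w_{jl}=w_{lj}\ge0$ for $j,l\in J^*$, with $w_{jj}=0$. For scalar or vector functions on $J^*$ we put

$$\mathcal E(a,z)=\frac12\sum_{j,l}w_{jl}\langle a_j-a_l,z_j-z_l\rangle .$$

PROPOSITION 2 : *Suppose that, for every finite closed set $J$ and all weights, some configuration on $J$ satisfies $\mathcal E(a,z)\ge0$. Then there are a Hilbert space $X\supset U$ and a problem of $\mathcal C(\alpha,G)$ with solution $x^*$ having the following property. In every scheme with $N$ rounds and depth at most $K$ such that $x_j\in U_{k_j-1}$ for all $j$, we have $\bar a_j\in U_{k_j}$ for all $j$.*

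*Proof :*

1. Fix a finite closed set $J$. Let $\mathcal M$ be the set of the arrays $(\langle a_j-a_l,z_j-z_l\rangle)$, indexed by the pairs $\{j,l\}$ with $j\ne l$, which come from configurations on $J$.

This set is convex. Indeed, take configurations in $H'$ and $H''$, and $0<t<1$. Give $H'\times H''$ the inner product $t\langle\cdot,\cdot\rangle+(1-t)\langle\cdot,\cdot\rangle$, and embed $U$ diagonally. The projection on $U$ is then the weighted mean of the two projections. Hence the two families together form a configuration, and its array is the weighted mean of the two arrays.

Let $0<\varepsilon\le1$. If $\mathcal M$ contained no array with all entries larger than $-\varepsilon$, the separation theorem would give weights, not all zero, such that
$$\mathcal E(a,z)\le-\frac\varepsilon2\sum_{j,l}w_{jl}<0$$
for every configuration. This contradicts the hypothesis. So there is a configuration on $J$ whose products are all larger than $-\varepsilon$.

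2. In such a configuration, the inequality for the pair $\{j,*\}$ gives
$$\lambda_j\|a_j-a_*\|^2\le1+\|a_j-a_*\|\,\Big\|x_j+\sum_lh_{jl}a_l-\lambda_ja_*-x^*\Big\|.$$
By induction on the round, $\|a_j\|$ has a bound which depends only on $j$.

Let $J$ increase and $\varepsilon$ decrease to $0$. By Tychonoff's theorem, all the inner products between the vectors $e_k$, $a_*$, $a_j$ converge along a subnet. The limit kernel is positive semidefinite, so it is the Gram kernel of a family of vectors in a Hilbert space $H=U\oplus V$. Define $z_j$ by (3) and $z_*$ by (4). Each required condition is closed and involves finitely many inner products. We thus obtain a configuration on the set of all nodes, and its pairs form a monotone set.

3. Let $X=U\oplus V\oplus V$, and define isometries $\Theta_i:H\to X$ by
$$\Theta_i(u+v)=\Big(u,\ v\cos\frac{2\pi i}p,\ v\sin\frac{2\pi i}p\Big),\qquad i=1,\dots,p .$$
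They fix $U$, and their mean is $\operatorname{Proj}_U$. Let $A_i$ be a maximal monotone extension of the set of all pairs $(\Theta_iz_j,\Theta_ia_j)$, including $j=*$. By (4), the problem belongs to $\mathcal C(\alpha,G)$, with $y_i=\Theta_ia_*$.

By induction on the round, each call of a scheme as in the statement corresponds to a node $j$, and by (3) its answer is $(\Theta_ia_j)_i$. The mean of this answer is $\operatorname{Proj}_Ua_j\in U_{k_j}$. ■

### 3.3. The random walk of a system of weights

Fix a finite closed set $J$ and weights. Put $w_j=\sum_lw_{jl}$ and assume that $w_*=1$. Let $C$ be the connected component of $*$ in the graph of the positive weights. On $C$, consider the random walk which moves from $j$ to $l$ with probability $w_{jl}/w_j$. The *excursion* $\omega$ is this walk, started at $*$ and stopped at its first return to $*$. It visits at least one node.

A *test* consists of:

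- two disjoint sets $Z,F\subset J$ such that all parents of nodes of $Z\cup F$ lie in $Z$;
- two real functions $f,g$ on $F\cup\{*\}$ such that $g_j=-\lambda_jf_j$ on $F$ and $f_*g_*=0$.

The *score* $S$ of the test is $0$ if $\omega$ meets $Z$. Otherwise, let $*=j_0,j_1,\dots,j_n=*$ be the successive visits of $\omega$ to $F\cup\{*\}$, and put
$$S=\frac12\sum_{t=1}^n(f_{j_t}-f_{j_{t-1}})(g_{j_t}-g_{j_{t-1}}).$$

PROPOSITION 3 : *Consider a test, and a real function $\xi$ on $J$ which vanishes on $Z\cup F$. There exist real functions $z,a$ on $J^*$ such that*
$$z_j+\lambda_ja_j=\xi_j+\sum_lh_{jl}a_l\quad(j\in J), \tag{5}$$
*$a=0$ on $Z$, $(z_*,a_*)=(g_*,f_*)$ and $\mathcal E(a,z)=\mathbb E\,S$. If $g\ge0$, then $z\ge0$.*

*Proof :* For $j\in C$, let $\eta_j$ be the probability that the walk started at $j$ reaches $*$ before $Z$. In particular $\eta_*=1$, and $\eta=0$ on $Z$. Put $\eta=0$ outside $C$.

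Let $T=Z\cup F\cup\{*\}$ and extend $f,g$ by $0$ on $Z$. On $T$, put $a=\eta f$ and $z=\eta g$. Both sides of (5) then vanish on $Z\cup F$.

For $j\in C\setminus T$, let $z_j$ be the expected value of $z$ at the first visit to $T$ of the walk started at $j$. Put $z_j=0$ outside $C$. For $j\notin T$, define $a_j$ by (5), in increasing order of the rounds. It remains to compute
$$\mathcal E(a,z)=\sum_ja_j\sum_lw_{jl}(z_j-z_l).$$

The inner sum vanishes unless $j\in T\cap C$. For $j,l\in T\cap C$, let $c_{jl}/w_j$ be the probability that the next visit to $T$ of the walk started at $j$ takes place at $l$. Reversal of paths shows that $c_{jl}=c_{lj}$. The inner sum equals $\sum_lc_{jl}(z_j-z_l)$, and therefore
$$\mathcal E(a,z)=\frac12\sum_{j,l}c_{jl}(\eta_jf_j-\eta_lf_l)(\eta_jg_j-\eta_lg_l).$$
Expanding the products, we get
$$\mathcal E(a,z)=\frac12\sum_{j,l}\eta_jc_{jl}\eta_l\,(f_j-f_l)(g_j-g_l)+\sum_j\eta_jf_jg_j\sum_lc_{jl}(\eta_j-\eta_l).$$
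The last term is zero. Indeed, $f_jg_j=0$ on $Z\cup\{*\}$, and for $j\in F$ the inner sum vanishes by the Markov property.

Now let $j,l\in(F\cup\{*\})\cap C$. By reversal of paths again, the expected number of departures of $\omega$ from $j$ before it meets $Z$ is $w_j\eta_j$. Each is followed by a next visit to $T$ at $l$ with probability $c_{jl}/w_j$, and the rest of the excursion then avoids $Z$ with probability $\eta_l$. So $\eta_jc_{jl}\eta_l$ is the expected number of passages from $j$ to $l$ counted in $S$. ■

## 4. MAIN RESULT

For $N\ge2$ and $K\ge1$, we put
$$\ell=\lceil\log_2N\rceil,\qquad R=14+\frac{17\ell}K,\qquad\rho=\frac{G}{70\,\alpha\sqrt N\,R^{K-1}} .$$

THEOREM 1 : *Let $p\ge2$, $N\ge2$, $K\ge1$ and $\alpha,G>0$. There exist a Hilbert space $X$ and a problem of $\mathcal C(\alpha,G)$ on which every linear scheme with $N$ rounds and depth at most $K$ satisfies $\|\hat x-x^*\|\ge\rho$.*

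The proof uses three kinds of tests. The first shows that the earliest node visited by $\omega$ usually has a large parameter. The second shows that its nodes of least depth usually have a small parameter. The third shows that the parameter cannot fall much from the former to the latter unless the depth falls many times.

*Proof :* Put
$$\sigma=\rho/\sqrt N,\qquad x^*=\sigma(e_1+\dots+e_N)+\rho e_{N+1},\qquad\delta=\alpha\|x^*\|^2=2\alpha\rho^2,\qquad\kappa=0.99\,G.$$
Then $\kappa^2+\alpha^2\|x^*\|^2\le G^2$.

It suffices to check the hypothesis of Proposition 2. Indeed, by induction on the round, a linear scheme will then satisfy $x_j\in U_{k_j-1}$ and $\hat x\in U_N$, and the distance from $x^*$ to $U_N$ is $\rho$.

Suppose therefore that, for some finite closed set $J$ and some weights,
$$\mathcal E(a,z)<0\quad\text{for every configuration on } J. \tag{6}$$
If $w_*=0$, take $z_j=0$ on $J$, define $a_j$ by (3), and let $a_*=-\alpha x^*$. This configuration has $\mathcal E(a,z)=0$, contrary to (6). We may thus scale the weights so that $w_*=1$.

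1. *Notation.* Consider the dyadic subintervals of $\{1,\dots,2^\ell\}$. For $0\le\nu\le\ell$, let $I_\nu$ be the one of length $2^\nu$ which contains the earliest round of a node visited by $\omega$. Among the visited nodes whose round lies in $I_\nu$, let $D_\nu$ be the least depth, and let $M_\nu$ be the largest parameter $\lambda_j$ of those of depth $D_\nu$. Put
$$s=5+\frac{6\ell}K,\qquad Y_\nu=\frac{\sqrt{M_\nu}}{s^{D_\nu-1}} .$$
These random variables take finitely many values.

2. *The earliest round.* Let $\gamma>0$. We build a configuration in $H=U\oplus\mathbb R$, one coordinate at a time.

For the coordinate $k\le N$, take $Z=\{j\mid k_j<k\}$ and $F=\{j\mid k_j=k,\ \lambda_j\le\gamma\}$, with
$$f_*=0,\qquad f_j=-\frac\sigma{\lambda_j+\gamma}\quad(j\in F),\qquad g=\sigma+\gamma f .$$
This is a test, and $g\ge0$. Every term of its score is nonnegative. If $\omega$ avoids $Z$ and meets $F$, the first and last terms give $S\ge\sigma^2/(4\gamma)$. When $M_0\le\gamma$, this happens for the earliest round $k$.

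The function $\xi_j=\langle x_j,e_k\rangle$ vanishes when $k_j\le k$. So Proposition 3 provides the $k$-th coordinates of all the $z_j$ and $a_j$, and those of $a_j$ vanish when $k_j<k$.

For the coordinate $N+1$, take $z_*=\rho$ and all other values equal to zero. This contributes nothing to $\mathcal E$. For the additional coordinate, apply Proposition 3 with $\xi=0$ to an arbitrary test with $g_*=0$ and $|f_*|\le\kappa$. Call its score $S'$.

So far $\operatorname{Proj}_Ua_*=0$. We replace it by $-\alpha x^*$, so that (3) and (4) hold. The coordinates of $x^*$ and of the $z_j$ in $U$ are nonnegative, so this changes $\mathcal E$ by
$$\sum_jw_{j*}\langle\alpha x^*,z_j-x^*\rangle\ge-\delta .$$
Hence (6) gives
$$\frac{\sigma^2}{4\gamma}\,\mathbb P(M_0\le\gamma)+\mathbb E\,S'<\delta . \tag{7}$$

Taking the zero test for $S'$, we get $\mathbb P(\sqrt{M_0}\le t)\le t^2/t_0^2$ for all $t>0$, where $t_0=\sigma/(2\sqrt\delta)$. Therefore
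$$s^{K-1}\,\mathbb E\,Y_0\ \ge\ \mathbb E\sqrt{M_0}\ \ge\ \int_0^{t_0}\Big(1-\frac{t^2}{t_0^2}\Big)dt=\frac{\sigma}{3\sqrt\delta}. \tag{8}$$

We draw two more consequences from (7). First, $\mathbb E\,S'\le\delta$ for every test with $g_*=0$ and $|f_*|\le\kappa$. Second,
$$\mathbb E\,S'\le0\quad\text{for every test with } f_*=g_*=0, \tag{9}$$
because $f$ and $g$ may then be multiplied by any constant.

3. *The least depth.* Let $1\le d\le K$ and $\gamma>0$. Take $Z=\{j\mid d_j<d\}$ and $F=\{j\mid d_j=d,\ \lambda_j>\gamma\}$, with
$$f_*=\kappa,\qquad f_j=\frac{\kappa\gamma}{\lambda_j+\gamma}\quad(j\in F),\qquad g=\gamma(f-\kappa).$$
This is a test with $g_*=0$, and every term of its score is nonnegative. If $D_\ell=d$ and $M_\ell>\gamma$, then $\omega$ avoids $Z$ and meets $F$, and the first and last terms give $S'\ge\gamma\kappa^2/4$. Thus
$$\mathbb P(D_\ell=d,\ M_\ell>\gamma)\le\frac{4\delta}{\kappa^2\gamma}.$$
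Take $\gamma=t^2s^{2(d-1)}$ and sum over $d$. Since $s>5$, we obtain $\mathbb P(Y_\ell>t)\le t_1^2/t^2$, where $t_1^2=\frac{25}{24}\cdot\frac{4\delta}{\kappa^2}$. Consequently
$$\mathbb E\,Y_\ell\le\int_0^\infty\min(1,t_1^2/t^2)\,dt=2t_1\le\frac{4.1\sqrt\delta}\kappa . \tag{10}$$

4. *From one dyadic scale to the next.* Fix $1\le\nu\le\ell$ and $t>0$. Let $I$ be a dyadic interval of length $2^\nu$, with left half $I'$ and right half $I''$. Let $K\ge d>d'\ge1$, and put $b=ts^{d-1}$ and $b'=ts^{d'-1}$. Define
$$Z=\{k_j<\min I\}\cup\{k_j\in I',\ d_j<d\}\cup\{k_j\in I'',\ d_j<d'\},$$
$$F_1=\{k_j\in I',\ d_j=d,\ \lambda_j>b^2\},\qquad F_2=\{k_j\in I'',\ d_j=d',\ \lambda_j\le b'^2\},$$
and $F=F_1\cup F_2$. A parent has a smaller round and a smaller depth than its child. Hence all parents of nodes of $Z\cup F$ lie in $Z$. We obtain a test by putting
$$(f_j,g_j)=\Big(\frac b{\lambda_j},-b\Big)\ \text{on }F_1,\qquad(f_j,g_j)=\Big(\frac1{b'},-\frac{\lambda_j}{b'}\Big)\ \text{on }F_2,\qquad f_*=g_*=0 .$$

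The product of the increments of $f$ and $g$ is:

- zero for a passage inside $F_1$ or inside $F_2$;
- at least $(1/b'-1/b)(b-b')\ge s^{d-d'}-2$ for a passage between $F_1$ and $F_2$;
- at least $-1$ for a passage between $*$ and $F_1$;
- equal to $-\lambda_j/b'^2$ for a passage between $*$ and $j\in F_2$.

Let $\Omega_1$ be the event that $\omega$ avoids $Z$ and meets $F_1$. Define $\Omega_2$ in the same way with $F_2$. Then:

a) On $\Omega_1$, we have $I_\nu=I$, $I_{\nu-1}=I'$, $D_{\nu-1}=d$ and $Y_{\nu-1}>t$.

b) On $\Omega_2$, we have $I_\nu=I$ and $D_\nu=d'$. Every visited $j\in F_2$ therefore satisfies $\lambda_j/b'^2\le\min(1,Y_\nu^2/t^2)$.

Only the first and last passages involve $*$. So (9) yields
$$\frac{s^{d-d'}-2}2\;\mathbb P(\Omega_1\cap\Omega_2)\le\mathbb P(\Omega_1)+\mathbb E\big[\min(1,Y_\nu^2/t^2)\,\mathbf 1_{\Omega_2}\big]. \tag{11}$$

Suppose now that $Y_{\nu-1}>t\ge Y_\nu$. Then $D_\nu<D_{\nu-1}$, since equality of the depths would give $M_\nu\ge M_{\nu-1}$. So $\omega$ visits a node whose round lies in $I_\nu\setminus I_{\nu-1}$. As $I_{\nu-1}$ contains the earliest round, it is the left half of $I_\nu$. It follows that $\Omega_1\cap\Omega_2$ occurs for $(I,d,d')=(I_\nu,D_{\nu-1},D_\nu)$.

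Divide (11) by $(s^{d-d'}-2)/2$ and sum over $(I,d,d')$. By a), on $\Omega_1$ the excursion determines $I$ and $d$. By b), on $\Omega_2$ it determines $I$ and $d'$. In each case the sum over the remaining index is at most
$$\sum_{n\ge1}\frac2{s^n-2}\le\frac{2s}{(s-1)(s-2)}\le\theta:=\frac2{s-3}<1 .$$
We conclude that
$$\mathbb P(Y_{\nu-1}>t\ge Y_\nu)\le\theta\Big(\mathbb P(Y_{\nu-1}>t)+\mathbb E\min(1,Y_\nu^2/t^2)\Big).$$
Integration over $t>0$ gives $\mathbb E\,Y_{\nu-1}-\mathbb E\,Y_\nu\le\theta(\mathbb E\,Y_{\nu-1}+2\,\mathbb E\,Y_\nu)$, that is,
$$\mathbb E\,Y_{\nu-1}\le\frac{s+1}{s-5}\,\mathbb E\,Y_\nu=\Big(1+\frac K\ell\Big)\mathbb E\,Y_\nu . \tag{12}$$

5. *Conclusion.* By (12), $\mathbb E\,Y_0\le e^K\,\mathbb E\,Y_\ell$. Moreover $es\le R$. So (8) and (10) give
$$\sigma\kappa\le12.3\,e\,R^{K-1}\delta\le67\,\alpha\rho^2R^{K-1}.$$
This means that $\kappa\le67\,\alpha\rho\sqrt N R^{K-1}=\frac{67}{70}G$, which is false. Hence (6) is impossible. ■

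*Remarks :*

1. For $K=1$, Theorem 1 and Proposition 1.2 place the best worst-case error between $G/(70\alpha\sqrt N)$ and $G/(\alpha\sqrt{N+1})$.

2. For fixed $K$, the bound is of order $N^{-1/2}(\log N)^{1-K}$.

3. We have $R^{K-1}\le\exp(\ell\,\varphi(K/\ell))$, where $\varphi(t)=t\ln(14+17/t)$ tends to $0$ with $t$. So for every $\varepsilon>0$ there is $c>0$ such that schemes with a worst-case error $O(N^{-1/2-\varepsilon})$ must have depth at least $c\log N$ for large $N$.

## 5. MORE ON THE DEPTH

The sole purpose of this section is to show that $\log N$ cannot be replaced by a larger order in Remark 3. We nest inexact proximal point loops for the partial inverse of $A$. A recursion with a comparable loss in the exponent is used by Wang and Li [21] for quadratic saddle problems.

PROPOSITION 4 : *For $0<\varepsilon<1$ there is a constant $C$ such that, for every $N\ge2$, some linear scheme with at most $N$ calls and depth at most $C\log N$ has an error at most $CG/(\alpha N^{1-\varepsilon})$ on $\mathcal C(\alpha,G)$.*

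*Proof :* Choose $r\ge2$ so large that $n=\lceil2r\ln(8r^2)\rceil$ satisfies $(2n)^{1-\varepsilon}\le r$. The partial inverse $M$ of $A$ consists of the pairs $(w,g)=(\bar z+a^\perp,\bar a+z^\perp)$ with $a\in Az$. It is maximal monotone [20].

For $q\ge0$, $\tau=r^q$ and $c,v\in X^p$, we define a procedure $\Pi_q(c,v)$. Its last call has parameter $1/\tau$ and is made at a point whose component in $L^\perp$ is $c^\perp/\tau$. The pair $(w,g)$ of this call therefore satisfies $(w+\tau g)^\perp=c^\perp$. The procedure returns $w$. With $w^*=J_{\tau M}c$, we claim that
$$\|w-w^*\|\le\frac1{4r}\|v-w^*\|. \tag{13}$$

For $q=0$, a single call at $c$ gives $w=w^*$.

For $q\ge1$, put $v_0=v$ and
$$v_t=\Pi_{q-1}\big(c/r+(1-1/r)v_{t-1},\ v_{t-1}\big),\qquad t=1,\dots,n.$$
The map $u\mapsto J_{(\tau/r)M}(c/r+(1-1/r)u)$ fixes $w^*$ and is Lipschitzian with ratio $1-1/r$. So (13) at level $q-1$ gives $\|v_t-w^*\|\le(1-\frac1{2r})\|v_{t-1}-w^*\|$.

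Let $(z,a)$ be the answer which produced $v_n$. The property of last calls at level $q-1$ shows that
$$a^\perp+\tau z^\perp=c^\perp+e,\qquad\text{where } e=(r-1)(v_{n-1}-v_n)^\perp .$$
Make a last call with parameter $1/\tau$ at $z+(a-e)/\tau$. By monotonicity, its answer $(z',a')$ satisfies $\tau^2\|z'-z\|^2+\|a'-a\|^2\le\|e\|^2$. Hence $\|w-v_n\|\le\|e\|$, and
$$\|w-w^*\|\le2r\Big(1-\frac1{2r}\Big)^n\|v-w^*\|,$$
which proves (13).

The procedure makes at most $2n^q$ calls. Say that a vector has depth at most $d$ if its component in $L^\perp$ is a combination of the $a_j^\perp$ with $d_j\le d$. If $c$ and $v$ have depth at most $d$, then $w$ has depth at most $d+1$. By induction on $q$, all the calls then have depth at most $d+nq+1$.

Let $q$ be the largest integer with $(2n)^q\le N$. If $q=0$, return $0$. Otherwise multiply $A$, $\alpha$ and $G$ by a common factor so that $\alpha=1/\tau$. Write $w^*=J_{\tau M}0=\bar z+a^\perp$, so that $\bar a=-\alpha\bar z$ and $z^\perp=-\alpha a^\perp$. Monotonicity between $(z,a)$ and $(x^*,y)$ gives
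$$\|\bar z-x^*\|^2\le\langle y^\perp-a^\perp,a^\perp\rangle .$$
Thus $\|\bar z-x^*\|\le G/2$, $\|a^\perp\|\le G$ and $\|w^*\|\le3\tau G$.

Starting from $v=0$, apply $v\mapsto\Pi_q(0,v)$ $q$ times and return $\bar v$. This uses at most $2qn^q\le N$ calls, of depth at most $(n+1)q+1$. By (13), the error is at most $2G=2G/(\alpha\tau)$, and $\tau\ge(N/2n)^{1-\varepsilon}$. ■

## 6. APPLICATION TO DECOMPOSITION METHODS

We first remove the linearity assumption and return to finite dimension, by the resisting oracle of Nemirovski and Yudin [12].

Consider a deterministic method in $\mathbb R^n$ which makes $N$ successive calls (2). It chooses $x_j$, $\lambda_j$, the $h_{jl}$ and its output as arbitrary functions of the earlier means $\bar a_l$ and inner products $\langle a_l,a_{l'}\rangle$. The only restriction is that the depth is at most $K$. The coordinator may thus use line searches, quasi-Newton updates or any master problem built on these data.

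THEOREM 2 : *Let $N\ge2$ and $n\ge4N+4$. For every such method, there is a problem of $\mathcal C(\alpha,G)$ in $\mathbb R^n$ on which its error is at least $\rho$.*

*Proof :* Take the problem constructed in Theorem 1. Add to $X$ an orthogonal space $X'$ with orthonormal basis $e'_1,\dots,e'_{N+1}$, on which the $A_i$ act as zero. A component of $x_j$ in $X'$ has no effect on $a_j$.

We build a linear isometry $\iota$ into $\mathbb R^n$ while the method runs. Before the call $k$, it is defined on the span of the $e_l$ and $e'_l$ with $l<k$. When the method chooses $x_k$, define $\iota e'_k$ so that $x_k$ lies in the range of $\iota$, and then define $\iota e_k$.

Since $\iota^{-1}x_k\in X'+U_{k-1}$, the corresponding call in $X'\oplus X$ has its mean in $U_k$. We give the method the image of this mean under $\iota$, together with the inner products. The output is treated like a point $x_{N+1}$. It therefore lies in $\iota(X'+U_N)$, at distance at least $\rho$ from $\iota x^*$.

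The components in $V\oplus V$ of all the answers and of the $y_i$ span a space of dimension at most $2N+2$. Extend $\iota$ to this space. For each $i$, the images of the $N$ pairs computed by block $i$ and of $(x^*,y_i)$ form a monotone set in $\mathbb R^n$. Maximal monotone extensions of these sets give a problem of $\mathcal C(\alpha,G)$ on which the method makes the same run. ■

The obstruction persists for single-valued Lipschitzian operators. Recall that $T$ is $\lambda$-cocoercive if $\langle Tx-Tx',x-x'\rangle\ge\lambda\|Tx-Tx'\|^2$ for all $x,x'$.

THEOREM 3 : *Let $N\ge2$, $K\geq1$, $\chi=4900\,NR^{2K-2}$ and $\lambda=1/(\alpha\chi)$. There are $\lambda$-cocoercive operators $T_1,\dots,T_p$ on a Hilbert space such that $\alpha I+\frac1p\sum T_i$ has a zero $x^\circ\neq0$, and every linear scheme for the $T_i$ with $N$ rounds and depth at most $K$ satisfies*
$$\|\hat x-x^\circ\|\ge\tfrac14\|x^\circ\| .$$
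*This holds even if evaluations of the $T_i$ themselves are admitted as calls.*

*Proof :* Take $T=A_\lambda$, with $A$ as in Theorem 1, so that $x^\circ=x_\lambda$. Since $T_\mu=A_{\lambda+\mu}$, a scheme for $T$ is a scheme for $A$ of the same depth. We have $\lambda=\alpha\rho^2/G^2$, so Proposition 1.1 gives $\|x^\circ-x^*\|\le\rho/2$. As $\|x^*\|=\sqrt2\,\rho$, it follows that $0<\|x^\circ\|\le2\rho$. Finally $\|\hat x-x^\circ\|\ge\rho/2$ by Theorem 1. ■

Thus, in fixed depth, the number of rounds needed in the worst case to divide the initial error by five is at least the condition number $\chi$, up to a constant and a power of $\log\chi$. By comparison, the Douglas-Rachford method has a convergence factor $1-c\chi^{-1/2}$ on the same problems (Giselsson [5]). When the $T_i$ are gradients, Nesterov's method attains such a factor in depth one.

## 7. CONCLUSION

For convex programs, the multipliers of a decomposition method can be replaced by regularization and inertia, with no loss in the order of convergence. For monotone inclusions they cannot. Among the schemes of depth one, the iteration of Mahey and Pham Dinh Tao with $\lambda_k=1/(\alpha k)$ is already optimal up to a constant. To improve its exponent, the blocks must reuse their own answers along chains whose length is of order $\log N$.

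These are worst-case results. The hard problem depends on $N$ and $K$, its dimension grows with $N$, and it is not explicit. The schemes must treat the blocks alike, so methods which visit them cyclically or sample them at random are not covered. For fixed $K\ge2$, we do not know the exact power of $\log N$ that can be gained.
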